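# When Does Coordinate Descent for Ramp Loss Linear Programming Support Vector Machines Leave Its Warm Start?

Claude

*Autonomous unpublished manuscript*

**Abstract** The coordinate descent algorithm of Xi et al. (Neural Process Lett 43:887–903, 2016) for the ramp loss linear programming support vector machine is started from a C-SVM solution. That solution places many samples exactly on a kink of the loss, so it is not clear that the algorithm can take a first step. We settle this question for the linear kernel without offset and $m$ Gaussian samples in dimension $n$. If labels are flipped with probability $r$, there is a sharp threshold at $m=n^{3/2}/(r\sqrt{12\ln n})$. Above it the algorithm moves. Below it the algorithm returns the C-SVM solution unchanged, although this is not a local minimum. We then prove that such traps are unstable. For arbitrary labels, one random perturbation of any inverse polynomial size lets the same iteration reach approximate stationarity, with accuracy $n/m$ up to logarithmic factors. Nearly linear sample size then suffices to make all but a vanishing fraction of the multipliers polynomially small.

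**Keywords** Support vector machines · Ramp loss · Coordinate descent algorithm · Warm start · Sharp threshold

## 1 Introduction

Support vector machines (SVM) [5] learn a classifier from data $\{(x_i,y_i)\}_{i=1}^m$, where $x_i\in\mathbb R^n$ and $y_i\in\{-1,+1\}$. We use the linear kernel, fix the offset at zero, and write $z_i=y_ix_i$ and $t_+=\max\{t,0\}$. The classical C-SVM is then

$$\min_w\ \frac12\|w\|^2+C\sum_{i=1}^m(1-z_i^Tw)_+ .\tag{1}$$

It is sensitive to outliers, and on noisy data its number of support vectors grows linearly with $m$ [14]. Collobert et al. [4] and Wu and Liu [18] address these drawbacks by truncating the loss. Huang et al. [8] combine truncation with $l_1$ regularization in the ramp loss linear programming SVM (ramp-LPSVM),

$$\min_{\alpha\ge0}\ f(\alpha)=\mu\sum_{j=1}^m\alpha_j+\frac1m\sum_{i=1}^m\Big[(1-z_i^Tw)_+-(-z_i^Tw)_+\Big],\qquad w=w(\alpha)=\sum_{j=1}^m\alpha_jz_j .\tag{2}$$

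Xi et al. [19] solve (2) by coordinate descent in random order, linearizing the concave part of each subproblem. They start from the multipliers of (1), and test robustness by flipping labels at random. This start is a peculiar point, because every margin support vector of (1) lies exactly on a kink of (2). We therefore ask whether the algorithm leaves it at all.

Warga [17] observes that coordinate descent can stop at a non-optimal point of a nonsmooth convex function. Tseng [15] excludes this by a regularity condition, which holds when the nonsmooth part is separable. Naik and Kundu [12] assume this condition in their recent analysis of least absolute deviations. Voráček and Werner [16] prove convergence to a fixed point for maxima of affine functions, but the fixed point need not be optimal. Chorobura and Necoara [3] obtain rates after smoothing the objective. For smooth functions, Jin et al. [9] and Chen et al. [2] show that randomness lets gradient and coordinate methods escape strict saddle points. Their arguments use negative curvature, whereas in our problem every coordinate subproblem can have a sharp minimum. The convergence analysis in [19] does not address the quality of the limit, and we do not use it.

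In this paper we prove two results for Gaussian inputs. Theorem 1 shows that the algorithm leaves the C-SVM solution precisely when, to first order, the expected number of flipped labels exceeds $n^{3/2}/\sqrt{12\ln n}$. The threshold depends on neither $C$ nor $\mu$. Hence no description of the fixed points can give a stationarity guarantee for $m$ much smaller than $n^{3/2}$. Theorem 2 nevertheless gives such a guarantee for $m\ge n\,\mathrm{polylog}\,n$, after one tiny perturbation of the start. It needs no regularity condition, smoothing or further noise, because the recent steps of the algorithm keep the samples from gathering at the kink.

Some tools are borrowed. Counting the dimension of a face by Gaussian integration by parts follows Meyer and Woodroofe [11]. Leave-one-out arguments are standard in high-dimensional estimation [7]. Gaussian perturbations remove degeneracy in smoothed analysis [13], and the greedy construction in Proposition 6 is in the spirit of Kleitman and Winston [10].

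Section 2 states the algorithm and the basic estimates. Sections 3 and 4 treat the exact and the perturbed start, and Sect. 5 concludes.

## 2 Coordinate Descent Algorithm for Ramp-LPSVM with Linear Kernel

### 2.1 Algorithm and Subproblems

Define $V(w)=\{i: z_i^Tw<1\}$, $I(w)=\{i: z_i^Tw=1\}$ and

$$S(w)=\sum_{i:\,0\le z_i^Tw<1}z_i,\qquad \bar S(w)=S(w)+\frac12\sum_{i\in I(w)}z_i,\qquad d_j(\alpha)=\mu-\frac{z_j^TS(w(\alpha))}m .$$

Away from the kinks, $-S/m$ is the gradient of the loss with respect to $w$, and $d_j=\partial f/\partial\alpha_j$. Linearizing the concave part of $f(\alpha+\lambda e_j)$ at $\lambda=0$ gives

$$\hat h_j(\lambda)=\mu(\|\alpha\|_1+\lambda)+\frac1m\sum_i\big(1-z_i^T(w+\lambda z_j)\big)_++\frac1m\sum_{i:\,z_i^Tw<0}z_i^T(w+\lambda z_j).$$

This convex function majorizes $f(\alpha+\lambda e_j)$, with equality at $\lambda=0$. Algorithm 1 is the method of [19] with the convex subproblems solved exactly and the stopping test omitted.

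> **Algorithm 1.** Coordinate descent for ramp-LPSVM.
>
> **Initialization.** Choose $\alpha^0\ge0$. Draw $j_1,j_2,\dots$ uniformly from $\{1,\dots,m\}$, independently of each other, the data and $\alpha^0$.
>
> **Perturbation** (only in Sect. 4). For $t=1,\dots,n$, set $\alpha^t=\alpha^{t-1}+\epsilon e_{j_t}$.
>
> **Iteration.** At each further step $t$, let $j=j_t$. Add to $\alpha_j$ the minimizer of $\hat h_j$ on $[-\alpha_j,\infty)$ closest to $0$. Optionally relinearize and repeat finitely many times. Call the result $\alpha^t$.

**Proposition 1** *The one-sided derivatives of $\hat h_j$ satisfy*

$$m\,\hat h'_{j,\pm}(0)=m\mu-z_j^T\bar S(w)\pm\frac12\sum_{i\in I(w)}|z_i^Tz_j|,\tag{3}$$

$$|\hat h'_{j,\pm}(\lambda)-d_j(\alpha)|\le\frac1m\sum_i|z_i^Tz_j|\,\mathbf 1\big\{|z_i^Tw-1|\le|\lambda z_i^Tz_j|\big\}.\tag{4}$$

*The repetitions within a step never increase $f$ and never reverse direction.*

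*Proof* The slope differs from $d_j$ only through hinge terms whose kink lies between $0$ and $\lambda$, endpoints included. This gives (4). At $\lambda=0$, an index $i\in I(w)$ contributes $(-z_i^Tz_j\pm|z_i^Tz_j|)/(2m)$, which gives (3).

Majorization shows that $f$ does not increase. After a move to the right, the old majorant has nonpositive left derivative at the new point. By concavity, relinearizing can only lower the slope, so the next move is not to the left. The other direction is symmetric. □

### 2.2 Gaussian Training Data

From now on the $x_i$ are independent $N(0,I_n)$ vectors, $n\le m\le n^2$, $n\to\infty$ and $\ell=\ln n$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$, uniformly in the free parameters. Polynomially many such events may be intersected.

We use three standard facts.

- The singular values of a $k\times k'$ standard Gaussian matrix, $k\le k'$, lie within $\sqrt k+t$ of $\sqrt{k'}$ with probability at least $1-2e^{-t^2/2}$ [6].
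- With the same probability, a $1$-Lipschitz function of a standard Gaussian vector lies within $t$ of its mean [6].
- For a class of sets of VC dimension $O(n)$, the empirical measure $P_m$ of $m$ independent samples from $P$ satisfies, w.o.p. and uniformly over the class [1],

$$|P_m(B)-P(B)|=O(\sqrt{n/m}),\qquad P_m(B)\le2P(B)+O(n\ell/m).\tag{5}$$

Let $N(w,\rho)$ be the number of $i$ for which $x_i^Tw$ is within distance $\rho$ of $\{-1,1\}$. For every labelling, it bounds the number of $i$ with $|z_i^Tw-1|\le\rho$.

**Proposition 2** *W.o.p. the following hold for every labelling, all $v,w\in\mathbb R^n$ and all $\rho\ge0$.*

(a) *$\big|\|x_i\|-\sqrt n\big|\le\ell$, $|x_i^Tx_j|\le\ell\sqrt n$ for $i\ne j$, and $\sum_i(x_i^Tv)^2\le9m\|v\|^2$.*

(b) *The Gram matrix of any $k\le n/\ell^2$ samples has its eigenvalues in $[n/2,2n]$.*

(c) *$|I(w)|\le n$, and $\sum_{i\in I}|x_i^Tv|\le4n\sqrt\ell\,\|v\|$ whenever $|I|\le n$.*

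(d) *$N(w,\rho)\le\max\{n\ell^2,8m\rho\}$.*

*Proof* Part (a) follows from the Gaussian estimates. For (b), take $t=\sqrt n/5$ and a union bound over $e^{O(n/\ell)}$ subsets.

Almost surely, for every choice of signs, no $n+1$ of the $z_i$ lie on an affine hyperplane. Hence $|I(w)|\le n$. There are at most $(2m+1)^n$ signed sums of at most $n$ samples. Each has norm above $n+3n\sqrt\ell$ with probability at most $2e^{-9n\ell/2}$. This proves (c).

Every centred normal density is at most $1/2$ outside $(-1/2,1/2)$. So a sample is counted in $N(w,\rho)$ with probability at most $2\rho$, and (5) gives (d). □

## 3 Starting from the C-SVM Solution

In this section $m/n\to\infty$ and $0<\mu\le1$, while $C>0$ and $r\in(0,1/2)$ are fixed. For a unit vector $u$, each label $y_i$ is $\operatorname{sign}(u^Tx_i)$, flipped independently with probability $r$. Implied constants may depend on $C$ and $r$.

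Write $z_i=a_iu+g_i$ with $g_i\perp u$. Then $g_i$ is standard Gaussian on $u^\perp$ and independent of $a_i$. With $\phi$ the standard normal density, $a_i$ has density $2(1-r)\phi$ on the positive half-line and $2r\phi$ on the negative one. Thus the density of $z_i$ lies between $2r$ and $2$ times the Gaussian density. Since $2\int_1^\infty\phi>0.31$, (5) shows that w.o.p.

$$\#\{i:z_i^Tv\ge1\}\ge0.3\,rm\quad\text{for every unit vector }v.\tag{6}$$

In particular, $|V(w)|\ge0.3\,rm$ for every $w$.

### 3.1 Properties of the Starting Solution

The solution of (1) is $\hat w=w(\hat\alpha)$ with $\hat\alpha_i=Cs_i$. Here $s_i=1$ on $V(\hat w)$, $s_i\in[0,1]$ on $I(\hat w)$, and $s_i=0$ elsewhere. Almost surely $\hat\alpha$ is unique, since the samples in $I(\hat w)$ are linearly independent. Define

$$W_j(h)=\arg\min_w\ \frac12\|w\|^2+C\sum_{i\ne j}(1-z_i^Tw)_+-Ch^Tw .$$

This is a proximal map evaluated at $Ch$, so it is $C$-Lipschitz. The optimality conditions give $\hat w=W_j(s_jz_j)$. We write $I_j(w)=I(w)\setminus\{j\}$.

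**Proposition 3** *We have $\mathbb E\,(n-|I(\hat w)|)=O(\sqrt n)$, and w.o.p.*

$$\big\|\bar S(\hat w)-r\sqrt{2/\pi}\;mu\big\|=O(m^{7/8}n^{1/8}).\tag{7}$$

*Proof* (1) Consider the set of $h$ for which $V(W_1(h))\setminus\{1\}=V$ and $I_1(W_1(h))=I$. On this set, $W_1(h)$ is the orthogonal projection of $C(h+\sum_{i\in V}z_i)$ onto $\{w:z_i^Tw=1,\ i\in I\}$. Hence, almost everywhere, the Jacobian of $W_1$ is $C$ times an orthogonal projector of rank $n-|I_1(W_1(h))|$. Gaussian integration by parts in $g_1$ gives

$$\mathbb E_{z_1}\big[g_1^TW_1(z_1)\big]\ge C\,\mathbb E_{z_1}\big[n-1-|I_1(W_1(z_1))|\big].$$

By (6), w.o.p. the samples $z_2,\dots,z_m$ satisfy $\sum_{i\ge2}(1-z_i^Tw)_+\ge rm\|w\|/4$ for all $w$. Comparison with $w=0$ then gives $\|W_1(h)\|\le8/r$ for $\|h\|\le rm/8$. Also $\|W_1(h)\|\le8/r+C\|h\|$ for all $h$. The left side above is therefore $O(\sqrt n)$.

If $1\in V(\hat w)$, then $\hat w=W_1(z_1)$ and $I(\hat w)=I_1(\hat w)$. By symmetry among the samples,

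$$\mathbb E\big[(n-|I(\hat w)|)\,|V(\hat w)|/m\big]=\mathbb E\big[(n-|I(\hat w)|)\,\mathbf 1\{1\in V(\hat w)\}\big]=O(\sqrt n).$$

The first claim follows from (6).

(2) Put $\eta=(n/m)^{1/4}$. For a unit vector $v$ and a half-space $B$, clip $v^Tz$ at $\pm1/\eta$ and integrate (5) over its level sets intersected with $B$. The clipping error is at most $\eta(v^Tz)^2$, which Proposition 2(a) controls. Thus, uniformly over half-spaces,

$$\Big\|\frac1m\sum_iz_i\mathbf 1_B(z_i)-\mathbb E[z\mathbf 1_B(z)]\Big\|=O(\eta),\tag{8}$$

where $z=au+g$ is a fresh sample.

We have $\|\hat w\|\le\sqrt{2Cm}$. Any combination of the samples in $I(\hat w)$ with coefficients in $[0,1]$ has norm at most $3\sqrt{mn}$. Hence

$$\Big\|\sum_{i\in V(\hat w)}z_i\Big\|=O(\sqrt{mn}),\tag{9}$$

and $G=\mathbb E_z[z\mathbf 1\{z^T\hat w<1\}]$ has norm $O(\eta)$.

Write $\hat w=\|\hat w\|(u\cos\psi+e\sin\psi)$, where $e\perp u$ is a unit vector and $\psi\in[0,\pi]$. By the Cauchy–Schwarz inequality,

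$$u^TG\ge(1-2r)\sqrt{2/\pi}-P_z(a>0,\ z^T\hat w\ge1)^{1/2}.$$

This probability is at most $\min\{\|\hat w\|^2,1-\psi/\pi\}$. So $\|\hat w\|$ and $\pi-\psi$ are bounded away from zero. If $\psi>0$, integrating over $e^Tg$ gives

$$|e^TG|=\mathbb E_a\,\phi\Big(\frac{1/\|\hat w\|-a\cos\psi}{\sin\psi}\Big)\ge2r\,\phi(1/\|\hat w\|)\sin\psi .$$

Therefore $\psi=O(\eta)$.

By (8) and (9), $\bar S(\hat w)/m=-\mathbb E_z[z\mathbf 1\{z^T\hat w<0\}]+O(\eta)$. Replacing $\hat w$ by $u$ changes the indicator on a set of probability $O(\eta)$, and so changes the expectation by $O(\sqrt\eta)$. Finally, $-\mathbb E[z\mathbf 1\{a<0\}]=r\sqrt{2/\pi}\,u$. □

To evaluate (3), we must show that each $z_j$ behaves as if it were independent of the other margin support vectors. This is needed even when $z_j$ is itself one of them. Let $v_j(w)$ be the projection onto $u^\perp$ of the sum $\bar S(w)$ with its $j$th term removed, and let $\omega_j=z_j/\|z_j\|$. Call $w$ *$j$-regular* if

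$$\Big|\sum_{i\in I_j(w)}|z_i^T\omega_j|-\sqrt{2/\pi}\,|I_j(w)|\Big|\le n\ell^{-1/4},\qquad\sqrt n\,|\omega_j^Tv_j(w)|\le\ell^3\big(\|v_j(w)\|+n\big).\tag{10}$$

This property does not involve $\|z_j\|$.

**Proposition 4** *W.o.p. $\hat w$ is $j$-regular for every $j$.*

*Proof* Fix $j$. We may assume (6), Proposition 2 and $\max_i|a_i|\le\ell$.

(1) We first show that, for a deterministic $s\in[0,4]$, the point $w=W_j(sz_j)$ is $j$-regular w.o.p. Put $L=\lceil\ell^2\rceil$. For a set $J\not\ni j$ of $L$ indices, replace the hinge terms indexed by $J$ in the definition of $w$ by the linear terms $1-z_i^Tw$. Call the new minimizer $w_J$. It depends on the samples in $J\cup\{j\}$ only through $sz_j+\sum_{i\in J}z_i$. The Gaussian vector

$$\zeta_J=g_j-\frac sL\sum_{i\in J}g_i$$

is uncorrelated with $sg_j+\sum_{i\in J}g_i$. So it is independent of $w_J$ and the remaining samples jointly. Its covariance on $u^\perp$ is $(1+s^2/L)$ times the identity.

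Define $I_J$ and $v_J$ like $I_j(w_J)$ and $v_j(w_J)$, using only indices outside $J\cup\{j\}$. Apply Gaussian concentration conditionally, with the Lipschitz constant from Proposition 2(c). Except with probability $O(e^{-\ell^4/4})$,

$$|\zeta_J^Tv_J|\le\ell^2\|v_J\|,\qquad\sum_{i\in I_J}|z_i^T\zeta_J|=\sqrt{2n/\pi}\,|I_J|+O(n^{3/2}/\ell^2).\tag{11}$$

There are $e^{O(\ell^3)}$ sets $J$, so w.o.p. (11) holds for all of them.

Now choose $J$ after seeing the data. Write $v=v_j(w)$. At most $rm/8$ indices have $(g_i^Tv)^2>72\|v\|^2/r$, so we can choose $J\subset V(w)\setminus\{j\}$ avoiding them. The two convex objectives then agree near $w$. Hence $w_J=w$, $I_J=I_j(w)$ and $\|v-v_J\|\le2L\sqrt n$.

Proposition 2(b) gives $\|z_j-\zeta_J\|=O(\sqrt n/\ell)$. By Proposition 2(c), replacing $\zeta_J$ by $z_j$ changes the sum in (11) by $O(n^{3/2}\ell^{-1/2})$. Moreover,

$$|z_j^Tv|\le|\zeta_J^Tv_J|+\|\zeta_J\|\,\|v-v_J\|+4\max_{i\in J}|g_i^Tv|=O\big(\ell^2(\|v\|+n)\big).$$

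Dividing by $\|z_j\|=\sqrt n+O(\ell)$ proves (10).

(2) Part (1) covers the cases $s_j\in\{0,1\}$. For $0<s_j<1$ we use the radius $R=\|z_j\|$, which is independent of $\omega_j$ and the other samples. The set

$$\mathcal B=\{\lambda\in[0,2\sqrt n]:W_j(\lambda\omega_j)\text{ is not $j$-regular}\}$$

is independent of $R$. When $\sqrt n/2\le R\le2\sqrt n$, which holds w.o.p., its length is

$$|\mathcal B|=R\int_0^4\mathbf 1\{sR\in\mathcal B\}\,ds .$$

By part (1), $\mathbb E|\mathcal B|$ decays faster than every power of $n$.

Suppose that $0<s_j<1$, $R\le2\sqrt n$, and $\hat w$ is not $j$-regular. Then $s_jR\in\mathcal B$ and $z_j^T\hat w=1$. Thus $1/R$ lies in the image of $\mathcal B$ under the $C$-Lipschitz map $\lambda\mapsto\omega_j^TW_j(\lambda\omega_j)$. This image is independent of $R$ and has length at most $C|\mathcal B|$. The density of $1/R$ at $1/\rho$ is $n$ times the $\chi_{n+2}$ density at $\rho$, hence $O(n)$. The event therefore has probability $O(n\,\mathbb E|\mathcal B|)$. □

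### 3.2 Threshold Analysis

**Theorem 1** *Start Algorithm 1 from $\hat\alpha$ without perturbation, and put*

$$m_*=\frac{n^{3/2}}{r\sqrt{12\ln n}} .$$

*The following statements hold with probability tending to one.*

(1) *If $\limsup m/m_*<1$, then $\alpha^t=\hat\alpha$ for all $t$, whatever the order of the coordinates.*

(2) *If $\liminf m/m_*>1$, then the algorithm leaves $\hat\alpha$ and strictly decreases $f$.*

(3) *In both cases $\hat\alpha$ is not a local minimum of (2), at least $0.3\,rm$ of its entries equal $C$, and $\|S(\hat w)\|/m=r\sqrt{2/\pi}+o(1)$.*

*Proof* With probability tending to one, both $\max_ja_j$ and $\max_j|a_j|$ equal $(1+o(1))\sqrt{2\ln m}$. Proposition 3 and Markov's inequality give $|I(\hat w)|=n-o(n)$.

The terms with $i=j$ in (3) are $O(n)$. By Proposition 4, uniformly in $j$,

$$\frac12\sum_{i\in I(\hat w)}|z_i^Tz_j|=(1+o(1))\frac{n^{3/2}}{\sqrt{2\pi}} .$$

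By (7) and (10),

$$|z_j^Tv_j(\hat w)|=O(\ell^3m^{7/8}n^{1/8})=O(\ell^3n^{-1/16})\,(m+n^{3/2}).$$

Since $z_j^T\bar S=a_ju^T\bar S+z_j^Tv_j+O(n)$, equation (3) becomes

$$\sqrt{2\pi}\,m\,\hat h'_{j,\pm}(0)=\pm n^{3/2}-2rm\,a_j+o(n^{3/2}+m\sqrt\ell),\tag{12}$$

again uniformly in $j$. The function $2rm\sqrt{2\ln m}$ increases with $m$. For fixed $c>0$, it equals $(c+o(1))n^{3/2}$ at $m=cm_*$.

In case (1), therefore, $\hat h'_{j,-}(0)<0<\hat h'_{j,+}(0)$ for every $j$. So $0$ is the unique solution of every subproblem.

In case (2), the index maximizing $a_j$ has $\hat h'_{j,+}(0)<0$. Increasing $\alpha_j$ is feasible, so $f$ decreases no later than the first draw of this index.

For (3), the last two claims follow from (6) and (7). Take $n+1$ indices with $\hat\alpha_i=C$. Their $z_i$ are affinely independent, so some relation $\sum\beta_iz_i=0$ among them has $\sum\beta_i<0$. A small move along $\beta$ is feasible, preserves $w$, and lowers $f$. □

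## 4 Starting from a Perturbed Solution

In this section the labels are arbitrary. They and $\alpha^0$ may be chosen after seeing all the $x_i$.

### 4.1 Spread of the Margins

By (4), a step can be blocked only if many samples are near the kink. Proposition 2(d) allows about $n$ of them, which is too many. We show that an iterate reached through sufficiently many long steps has far fewer.

For an index set $H$, let $N_H(w,\rho)$ be the count $N(w,\rho)$ restricted to $i\in H$. Call $w$ *$(K,D)$-spread on $H$* if

$$N_H(w,\rho)\le\max\{K,D\rho\}\quad\text{for all }\rho\ge0 .$$

We always take $K,D\ge1$. If every $x_i^Tw$ moves by at most $1/(2D)$, a $(K,D)$-spread point remains $(K,2D)$-spread.

**Proposition 5** *There is an absolute constant $c_0\ge1$ with the following property. Fix samples $x_i$, $i\in H$, satisfying Proposition 2(b), and a positive integer $k\le n/\ell^2$. Let $w$ be $(K,D)$-spread on $H$, and let $\zeta\sim N(0,\sigma^2I_n/n)$ with $D\sigma\ge K$. Then $w+\zeta$ is $(2k,c_0D)$-spread on $H$ with probability at least $1-me^{-k}$.*

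*Proof* Fix $\rho>0$ and put $\bar\rho=\max\{\rho,\sigma\}$. Let $p_i$ be the probability that a $N(x_i^Tw,2\sigma^2)$ variable is within $\rho$ of $\{-1,1\}$. If the distance from $x_i^Tw$ to $\{-1,1\}$ lies in $[(q-1)\bar\rho,q\bar\rho)$, then

$$p_i\le2(\rho/\bar\rho)\,e^{-(q-2)_+^2/4}.$$

This follows by bounding the density when $\rho\le\sigma$, and the tail otherwise. Since $D\bar\rho\ge K$, there are at most $qD\bar\rho$ such indices in $H$. Summing over $q\ge1$ gives $\sum_{i\in H}p_i\le c_1D\rho$ for an absolute constant $c_1\ge1$.

For any $k$ distinct indices in $H$, the covariance of the $x_i^T\zeta$ has eigenvalues in $[\sigma^2/2,2\sigma^2]$. Their joint density is thus at most $2^k$ times that of independent $N(0,2\sigma^2)$ variables. So the $k$th factorial moment of $N_H(w+\zeta,\rho)$ is at most $(2c_1D\rho)^k$. For each integer $b\ge2k$,

$$P\big(N_H(w+\zeta,\rho)\ge b\big)\le(4c_1D\rho/b)^k .$$

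Take $c_0=4ec_1$ and $\rho=b/(c_0D)$, and sum over $b\le m$. If $w+\zeta$ is not $(2k,c_0D)$-spread, one of these events occurs. □

The algorithm moves along training samples, which are reused and on which the iterate depends. The next result shows that, from any base point, all but $n$ of the samples outside $H$ still act as fresh noise.

**Proposition 6** *Fix $H$, an integer $1\le T\le n/\ell^5$, and $K,D,M\in[1,n^{O(1)}]$. Put $k=\lceil T\ell^2\rceil$. W.o.p. every $w$ with $\|w\|\le nM$ has a set $X(w)$ of at most $n$ indices with the following property. Let $|J|\le T$, $\beta\in[-M,M]^J$ and $F=J\setminus(H\cup X(w))$. If*

$$D\sqrt n\,\|\beta_F\|\ge K\quad\text{and}\quad w+\sum_{j\in J\setminus F}\beta_jx_j\ \text{ is $(K,D)$-spread on }H,$$

*then $w+\sum_{j\in J}\beta_jx_j$ is $(2k,4c_0D)$-spread on $H$.*

*Proof* Round the entries of $w$ and $\beta$ toward zero on a grid of mesh $1/(c_0Dn^3)$. By Proposition 2(a), the inner products of the two points with each $x_i$ change by at most $1/(4c_0D)$. The quantity $D\sqrt n\|\beta_F\|$ changes by at most $1/2$. It therefore suffices to treat grid points, with $2D$ in both hypotheses and $2c_0D$ in the conclusion.

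For a grid point $w$, start with $X=\emptyset$. While some grid pair $(J,\beta)$ violates the implication for the current $X$, take the first such pair in a fixed order and add its set $F$ to $X$. We show that w.o.p., for every $w$, fewer than $Q=\lceil n/T\rceil$ pairs are taken. Then $|X|\le n$.

Condition on the samples in $H$, assuming Proposition 2(b) for them. Fix $w$ and a candidate sequence of $Q$ pairs. The sequence determines the disjoint sets

$$F_q=J_q\setminus(H\cup F_1\cup\dots\cup F_{q-1}).$$

Reveal the samples in $F_1,F_2,\dots$ in turn. In round $q$, the point in the hypothesis is already known. The remaining sum is an independent Gaussian vector with covariance $\|\beta_{F_q}\|^2I_n$. By Proposition 5, all $Q$ pairs are violations with probability at most $(me^{-k})^Q\le e^{-QT\ell^2/2}$.

There are $e^{O(n\ell+QT\ell)}$ choices of $w$ and the sequence. Since $QT\ge n$, a union bound finishes the proof. □

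Let $n\ell^{15}/m\le\kappa\le1$ and $T_1=\lceil\ell^2/\kappa\rceil$. Call a step *$\tau$-long* if it changes its coordinate by at least $\tau$. Call a time $t\ge n$ *$\tau$-active* if, among the last $n$ steps, every $T_1$ consecutive steps include at least $\kappa T_1/2$ that are $\tau$-long.

**Proposition 7** *There is an absolute constant $A\ge15$ with the following property. Suppose all iterates satisfy $\|\alpha^t\|_1\le M=n^{O(1)}$. Fix $t\ge n$ and $\tau\ge n^{-O(1)}$. W.o.p., if $t$ is $\tau$-active, then for all $\rho\ge0$,*

$$N(w(\alpha^t),\rho)\le\ell^{A-3}\Big(\frac1\kappa+m\rho+\frac\rho{\tau\sqrt\kappa}\Big).\tag{13}$$

*Proof* Put each index into $H$ with probability $1/2$, independently of each other, the data and the run. By symmetry it suffices to bound $N_H$.

Define $T_{q+1}=\lceil\sqrt{nT_q}\rceil$, stopping at the first $Q$ with $T_Q>n/\ell^{12}$. Since $m\le n^2$, we have $T_1\le n/\ell^{12}$. Each level at least halves $\ln(n/T_q)$, so $Q\le\log_2\ell$. Also $T_{q+1}\ge\ell^6T_q$ for $q<Q$, and $T_Q\le n/\ell^5$.

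*Window $q$* consists of the last $T_q$ steps up to time $t$, and $J_q$ is the set of indices drawn in it. Window $0$ is empty. Set

$$K_q=2\lceil T_q\ell^2\rceil\ \ (q\le Q),\qquad K_{Q+1}=n\ell^2,\qquad D_q=(4c_0)^{Q+1-q}\Big(8m+\frac{\ell^9}{\tau\sqrt\kappa}\Big).$$

Apply Proposition 6 with parameters $(T_q,K_{q+1},D_{q+1})$. Let $X_q$ be the exceptional set of $w(\alpha^{t-T_q})$, and let $F_q=J_q\setminus(H\cup X_q)$.

We now undo part of the run. Put $\gamma^0=\alpha^t$. Obtain $\gamma^q$ from $\gamma^{q-1}$ by resetting the coordinates in $F_q$ to their values at time $t-T_q$. With $\beta_j=y_j(\gamma^{q-1}_j-\alpha_j^{t-T_q})\in[-M,M]$,

$$w(\gamma^{q-1})=w(\alpha^{t-T_q})+\sum_{j\in J_q}\beta_jx_j,\qquad w(\gamma^q)=w(\alpha^{t-T_q})+\sum_{j\in J_q\setminus F_q}\beta_jx_j.\tag{14}$$

Next we bound $\|\beta_{F_q}\|$ from below. The set $X_q$ is determined before window $q$ begins. Each draw in the window hits $X_q$ or repeats an earlier index of the window with conditional probability at most $2n/m\le\kappa/200$. Since $\kappa T_q\ge\ell^2$, Chernoff's bound shows that w.o.p. there are at most $\kappa T_q/100$ such draws.

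If $t$ is $\tau$-active, window $q$ has at least $\kappa T_q/4$ long steps outside window $q-1$. Let $U$ consist of the indices of these steps that are drawn only once in window $q$. Each repetition removes at most two steps, so $|U|\ge0.23\,\kappa T_q$. The set $U$ is independent of $H$, so w.o.p. at least a third of it lies outside $H$. Removing $X_q$ leaves $|U\cap F_q|\ge\kappa T_q/16$.

Coordinates in $U$ are not reset at earlier levels, so $|\beta_j|\ge\tau$ on $U$. Hence

$$D_{q+1}\sqrt n\,\|\beta_{F_q}\|\ge\frac14\ell^9\sqrt{nT_q}\ge K_{q+1}.$$

By (14) and Proposition 6, if $w(\gamma^q)$ is $(K_{q+1},D_{q+1})$-spread on $H$, then $w(\gamma^{q-1})$ is $(K_q,D_q)$-spread on $H$. The hypothesis for $q=Q$ is Proposition 2(d). By downward induction, $w(\alpha^t)$ is $(K_1,D_1)$-spread on $H$.

Finally, $K_1=O(\ell^4/\kappa)$ and $(4c_0)^Q\le\ell^{\log_2(4c_0)}$. So (13) holds with $A=15+\log_2(4c_0)$. □

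### 4.2 Convergence Analysis

At a point of differentiability, the optimality conditions of (2) require $d_j\ge0$, with equality if $\alpha_j>0$. Accordingly, call coordinate $j$ *$(\delta,\theta)$-violating* if

$$d_j(\alpha)\le-\delta,\qquad\text{or}\qquad d_j(\alpha)\ge\delta\ \text{ and }\ \alpha_j\ge\theta .$$

**Theorem 2** *Fix $p\ge3$ and put $\nu=n\ell^A/m$. Let $\mu,\epsilon\in[n^{-p},1]$, $\|\alpha^0\|_1\le n^p$, and*

$$\nu\le\kappa\le1,\qquad\nu/\sqrt\kappa\le\delta\le1,\qquad n^{-p}\le\theta\le\delta/n .$$

*Run Algorithm 1 with the perturbation. Then w.o.p. fewer than $\kappa m$ coordinates are $(\delta,\theta)$-violating at some time*

$$n\le t\le\ell^A\Big(n+\frac{2f(\alpha^n)}{\kappa\delta\theta}\Big).\tag{15}$$

*Proof* Since $f$ does not increase after step $n$, all iterates satisfy $\|\alpha^t\|_1\le3n^p$. The right side of (15) is bounded by a fixed power of $n$, and we consider only times up to that power. Let $t^*$ be the first $t\ge n$ with fewer than $\kappa m$ violating coordinates. Put

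$$\tau_*=\theta\ell^{-A},\qquad\tau_t=\min\{\tau_*,\,2^{\lfloor t/n\rfloor-1}\epsilon\}.$$

W.o.p. Proposition 7 applies to all pairs $(t,\tau_t)$.

Suppose that $t$ is $\tau_t$-active and $|\lambda|\le2\tau_t$. Combine (4), Proposition 2(a) and (13), using $\kappa\ge1/n$. For every $j$,

$$\begin{aligned}|\hat h'_{j,\pm}(\lambda)-d_j(\alpha^t)|&\le\frac{2n+\ell\sqrt n\,N\big(w(\alpha^t),2\tau_t\ell\sqrt n\big)}m\\&\le3\ell^{A-1}\Big(n\tau_t+\frac n{m\sqrt\kappa}\Big)\le\frac{6\delta}\ell\le\frac\delta2 .\end{aligned}$$

If $j_{t+1}$ is violating, a downhill move of length $2\tau_t\le\theta$ is feasible. The majorant decreases at rate at least $\delta/2$ throughout this move. By Proposition 1,

$$\text{step }t+1\text{ is }2\tau_t\text{-long and decreases }f\text{ by at least }\delta\tau_t.\tag{16}$$

Call step $s$ a *success* if $s\le n$, or $s>t^*$, or $j_s$ is violating at $\alpha^{s-1}$. Given the past, every step is a success with probability at least $\kappa$. Hence w.o.p. every $T_1$ consecutive steps contain at least $\kappa T_1/2$ successes.

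We claim that every $t\in[n,t^*)$ is $\tau_t$-active. Argue by induction on $t$, and consider a success $s\in(t-n,t]$. If $s\le n$, then $t<2n$ and the step has length $\epsilon\ge\tau_t$. If $s>n$, the induction hypothesis and (16) give length at least $2\tau_{s-1}\ge\tau_t$. This proves the claim.

After $O(n\ell)$ steps we have $\tau_t=\tau_*$. From then until $t^*$, every $T_1$ steps decrease $f$ by at least $\kappa T_1\delta\tau_*/2$. Since $f\ge0$,

$$t^*\le O(n\ell)+T_1+\frac{2f(\alpha^n)}{\kappa\delta\tau_*},$$

which gives (15). □

**Corollary 1** *Let $p,\mu,\epsilon,\alpha^0$ be as in Theorem 2, and let $\nu\to0$. W.o.p. each of the following occurs within polynomially many steps.*

(1) *For arbitrary labels, some iterate has at most $9m\nu^{2/3}/\mu$ entries of size $n^{-p}$ or more.*

(2) *For the labels of Sect. 3, some iterate has $\|S(w)\|/m\le\mu+2\nu/\sqrt r$.*

*Proof* (1) Take $\kappa=\delta=\nu^{2/3}$ and $\theta=n^{-p}$. A nonviolating coordinate with $\alpha_j\ge\theta$ satisfies $|z_j^TS/(m\mu)-1|<\delta/\mu$. By Proposition 2(d), applied to the vector $S/(m\mu)$, there are at most $8m\delta/\mu$ such coordinates. Fewer than $\kappa m$ coordinates are violating.

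(2) Take $\kappa=r/4$, $\delta=2\nu/\sqrt r$ and $\theta=\delta/n$. By (6), some nonviolating $j$ has $z_j^TS\ge\|S\|$. Then $d_j>-\delta$ gives the claim. □

### 4.3 Other Discussions

Consider the model of Sect. 3 with fixed $\mu$ and $n\ell^{A+1}\le m\le m_*/2$. From the exact C-SVM solution, at least $0.3\,rm$ multipliers stay equal to $C$ forever. After adding $n^{-100}$ to $n$ randomly drawn multipliers, the same iteration reaches a point where all but $o(m)$ of them are below $n^{-100}$.

Proposition 1 and Proposition 2(c) show that every fixed point satisfies the optimality conditions within $O(n^{3/2}\sqrt\ell/m)$. By Theorem 1, this is sharp up to logarithms when $m$ is a constant fraction of $m_*$. For constant $\kappa$, Theorem 2 improves the accuracy by a factor of about $\sqrt n$ on all but $\kappa m$ coordinates. With $\theta=\delta/n$, it takes $n(1+f(\alpha^n)/\delta^2)$ steps up to logarithms. This is the order given by the usual descent argument for a smooth loss.

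The results have limits. Theorem 1 concerns the exact solution of (1), and Theorem 2 concerns a specific random perturbation, so neither describes the errors of a numerical C-SVM solver. Theorem 2 concerns an iterate, which can be recognized by computing the $d_j$, and not the limit of the run. Both theorems are asymptotic in $n$, and we draw no conclusion about the low-dimensional experiments in [19].

## 5 Conclusion

For the linear kernel on Gaussian data with flipped labels, coordinate descent for ramp-LPSVM leaves its C-SVM start only above the sharp threshold $m=n^{3/2}/(r\sqrt{12\ln n})$. Below it, the margin support vectors block every coordinate. The obstruction is unstable: after one inverse polynomial perturbation, the steps of the algorithm keep the margins spread, and nearly linear sample size suffices for approximate stationarity and sparsity. Extensions to a free offset, nonlinear kernels and cyclic order remain open.
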